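# Heavy-traffic Asymptotics of Threshold Polling Systems: a Sharp Moment Condition and a System with No Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chu and Wu found that, in a threshold polling system with one critically loaded queue, the stable queues converge to a vacation model and become independent of the scaled critical queue. We determine how far this extends within a class of non-idling, possibly randomized threshold policies with finite memory. Arrivals are Poisson, service times are exponential and switches are instantaneous. For any number of queues, the product-form limit holds if the stable queues have bounded first moments. The exponent one cannot be lowered. We construct a three-queue system in which $\mathbb P\{X_1+X_2\ge x\}\le C/x$ uniformly in the load and the scaled third queue has an exponential limit. Yet $(X_1,X_2)$ has no limit in distribution, and it is not asymptotically independent of the third queue along any sequence of loads tending to one.

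## 1. Introduction

Threshold policies let a single server protect delay-sensitive traffic while keeping some capacity for data. They were studied for ATM networks by Lee and Sengupta [1], and for two $M/M/1$ queues by Boxma, Koole and Mitrani [2]. Exact solutions are rare, so heavy-traffic approximations are of particular value.

Following Morrison and Borst [3], Boon and Winands [4, 5] applied singular perturbation to $k$-limited polling systems. Liu, Chu and Wu [6] applied it to a three-queue priority system with a threshold. With a single critically loaded queue, each of these polling studies reaches the same conclusions:

- **R1.** The stable queues converge to a vacation model.
- **R2.** The scaled critical queue is asymptotically exponential.
- **R3.** The two are asymptotically independent.

The derivation in [6] discards the balance equations in which the critical queue is nearly empty, since those states have vanishing probability. R3 is explained by separation of time scales. Remark 1 of [6] then asserts, without specifying a class of policies, that threshold systems with one critical queue always reduce to a vacation model.

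We examine this for non-idling policies that use finitely many modes, bounded thresholds and coin tosses. We assume that the mode is reset when the system empties, and that arrivals to a long critical queue do not change it. There are two results.

- Theorem 1 proves R1–R3 for any number of queues, provided that the stable queues have bounded means. The vacation model need not be irreducible.
- Theorem 2 gives one fixed policy under which all moments of order $p<1$ of the stable queues are bounded, but R1 and R3 both fail. With probability close to one, the priority order of the two stable queues records the parity of $\lceil\log_2(X_3/3N)\rceil$, where $N$ is the threshold. The policy never compares a queue length with a number larger than $N$.

Exponential limits for queues modulated by a finite chain are classical [7]. Our example uses two known ideas: overloaded exhaustive polling grows geometrically (Remerova, Foss and Zwart [8]), and random growth factors produce heavy tails (MacPhee, Menshikov, Petritis and Popov [9]). Gamarnik and Meyn [10] also obtained heavy tails through the choice of policy. Failures of diffusion approximation are known for multiclass networks [11] and in the many-server regime [12]. In our example the total queue length is an ordinary $M/M/1$ queue, and the failure occurs in queues that remain tight.

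Section 2 describes the model, and Section 3 identifies the possible limit points. Section 4 proves the product form. Section 5 gives the example, and Section 6 concludes.

## 2. Model Description

A single server attends queues $Q_1,\dots,Q_K$. Type $i$ customers arrive according to a Poisson process of rate $\lambda_i>0$ and have exponential service times of rate $\mu_i$, all independently. Switches take no time and preemption is allowed. Put $\rho_i=\lambda_i/\mu_i$ and $\Lambda=\sum_i\lambda_i$.

A *threshold policy* has a finite set of modes and a threshold $N\ge2$. For a queue-length vector $x$, write $\bar x=(\min(x_i,N))_{i\le K}$. The policy does not depend on the load and obeys the following rules.

1. If $x\ne0$, the server works at a nonempty queue determined by $\bar x$ and the mode.
2. After each arrival or service completion, a new mode is drawn. Its distribution is determined by the old mode, the type of event and the new value of $\bar x$.
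3. A type $K$ arrival that finds at least $N$ customers in $Q_K$ leaves the mode unchanged.
4. When the system empties, the mode is reset to a fixed value.

The policy of [6] is of this kind, with the server position as the mode. So is the $k$-limited policy of [4].

Let $X=(X_1,\dots,X_K)$ be the queue lengths and $M$ the mode. Set
$$Y=(X_1,\dots,X_{K-1},M),\qquad |Y|=X_1+\dots+X_{K-1}.$$
The Markov process $(Y,X_K)$, with generator $G$, regenerates whenever the system empties.

The *vacation model* is the Markov chain followed by $Y$ when $\bar x_K$ is held at $N$. Its rates are bounded and do not involve $\lambda_K$. We denote its positive recurrent classes by $\mathcal C_c$ and their stationary distributions by $\pi_c$. There are finitely many such classes, because every closed class contains a state with queue lengths $(n,\dots,n)$ for all large $n$.

Throughout, $C$ denotes a finite constant that does not depend on the load and may change from line to line.

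## 3. Perturbation

Fix all rates except $\lambda_K$, with $\sum_{i<K}\rho_i<1$, and let
$$\lambda_K=\mu_K\Big(1-\sum_{i<K}\rho_i-\varepsilon\Big),\qquad 0<\varepsilon\le\varepsilon_0,$$
where $\varepsilon_0$ is small. The total load is then $1-\varepsilon$. A superscript $0$ indicates the value at $\varepsilon=0$. Define $\eta$ by
$$\frac1\eta=\mu_K\sum_{i=1}^K\frac{\rho_i^0}{\mu_i}.$$

We write $\mathbb P,\mathbb E$ for the steady state, and $P_z,E_z$ for the process started at $z$. We write $P_\varepsilon,E_\varepsilon$ for a single busy period, which also makes sense at $\varepsilon=0$. Let $\tau_0$ be the time at which the system empties. For $s>0$, put
$$V(x)=\sum_i\frac{x_i}{\mu_i},\qquad F_s(x)=\prod_i\Big(1+\frac s{\mu_i}\Big)^{-x_i},\qquad \psi(s)=s\Big(1-\sum_i\frac{\rho_i}{1+s/\mu_i}\Big).$$
We abbreviate $V(X(t))$ to $V(t)$. Whichever queue is being served, at every nonempty state we have
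$$GV=-\varepsilon,\qquad GF_s=\psi(s)F_s. \tag{1}$$

The workload is that of an $M/G/1$ queue. Hence $\mathbb P\{X=0\}=\varepsilon$, busy periods start at rate $\Lambda\varepsilon$, and $E_z\tau_0=V(z)/\varepsilon$.

**Lemma 1.** *For $\varepsilon>0$,*
$$E_z\int_0^{\tau_0}F_s(X(t))\,dt=\frac{1-F_s(z)}{\psi(s)}. \tag{2}$$
*If $s=\theta\varepsilon\mu_K$ with $\theta>0$ fixed, then*
$$\mathbb EF_s(X)=\frac{\varepsilon s}{\psi(s)}\longrightarrow\frac\eta{\eta+\theta}\qquad(\varepsilon\downarrow0). \tag{3}$$
*At $\varepsilon=0$, we have $E_0[\tau_0\wedge t]\le C\sqrt t$ for $t\ge1$. In particular, $\tau_0$ is finite almost surely.*

**Proof.** Dynkin's formula and (1) give (2). By regeneration,
$$\mathbb EF_s(X)=\varepsilon+\frac{\Lambda\varepsilon\,E_\varepsilon[1-F_s(X(0))]}{\psi(s)}=\varepsilon+\varepsilon\,\frac{s-\psi(s)}{\psi(s)}.$$
Since $\psi(s)/s=\varepsilon+s\sum_i\rho_i/\mu_i+O(s^2)$, we obtain (3).

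Now let $\varepsilon=0$. The process $e^{-\psi(s)t}F_s(X(t))$, stopped at $\tau_0$, is a bounded martingale. Therefore
$$E_0[1-e^{-\psi(s)\tau_0}]=E_0[1-F_s(X(0))]\le Cs.$$
For $s\le1$ we have $\psi(s)\ge s^2/C$. Take $s=t^{-1/2}$ and use $1-e^{-v}\ge(v\wedge1)/2$. ∎

**Proposition 1.** *Suppose that $Y$ is tight as $\varepsilon\downarrow0$. Then $\varepsilon X_K$ converges in distribution to the exponential law $\nu$ with parameter $\eta$. Every limit point of the law of $(Y,\varepsilon X_K)$ has the form*
$$\sum_c\pi_c\otimes\nu_c, \tag{4}$$
*where the $\nu_c$ are nonnegative measures with sum $\nu$.*

**Proof.** For $s=\theta\varepsilon\mu_K$, we have $|F_s(X)-(1+\theta\varepsilon)^{-X_K}|\le\min(1,Cs|Y|)$. The first assertion follows from (3) and tightness.

Let $\mathcal Q$ be the generator of the vacation model and $g$ the indicator of one of its states. Let $f\ge0$ be Lipschitz with compact support in $(0,\infty)$. Uniformly in the state,
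$$G[g(Y)f(\varepsilon X_K)]=(\mathcal Qg)(Y)f(\varepsilon X_K)+O(\varepsilon).$$
The left side has mean zero. Thus, for any limit $(Y^*,\zeta)$, the finite measure $y\mapsto E[f(\zeta);Y^*=y]$ is invariant for $\mathcal Q$. It is therefore a linear combination of the $\pi_c$. Since $\zeta>0$ almost surely, (4) holds with $\nu_c=P\{Y^*\in\mathcal C_c,\ \zeta\in\cdot\,\}$. ∎

If the vacation model has a unique stationary distribution, tightness alone thus gives R1–R3. In general, the class can change when $Q_K$ is short. We must decide whether each $\nu_c$ is a multiple of $\nu$, and whether that multiple is the same along all sequences.

## 4. Model analysis

In this section we assume that
$$\sup_{0<\varepsilon\le\varepsilon_0}\mathbb E|Y|<\infty. \tag{5}$$
By Fatou's lemma, only classes with $\sum_y|y|\pi_c(y)<\infty$ can contribute to (4). We let $c$ range over these classes and fix a state $o_c\in\mathcal C_c$ in each.

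### 4.1. Leaving a class

**Proposition 2.** *Start from $z=(o_c,k)$ with $k\ge R>N$, and let $\tau$ be the first time that $X_K=N$. Then*
$$E_zV(\tau)\le\delta_RV(z),$$
*where $\delta_R$ does not depend on $c$, $k$ or $\varepsilon$, and $\delta_R\to0$ as $R\to\infty$.*

**Proof.** By (1) and concavity, the function $\min(V,V(z))$ has nonpositive drift at every nonempty state. Its drift at $z$ is $-1$. Hence the expected time spent at $z$ before $\tau$ is at most $V(z)$.

Uniformize the process at the rate $\Lambda^0+\sum_i\mu_i$. The resulting discrete chain visits $z$ before $\tau$ at most $CV(z)$ times on average.

Extend the transition probabilities at levels $X_K>N$ to $\mathcal C_c\times\mathbb Z$ by translation. The extended chain agrees with the original one up to and including $\tau$, and it has the invariant measure $(y,l)\mapsto\pi_c(y)$. Iterating the invariance equation shows that an excursion from $z$ visits $(y,N)$ at most $\pi_c(y)/\pi_c(o_c)$ times on average. Decomposing at the last visit to $z$ before $\tau$, we get
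$$P_z\{Y(\tau)=y\}\le CV(z)\pi_c(y).$$
Consequently,
$$E_zV(\tau)\le C(N+\sqrt k)+CV(z)\sum_{|y|>\sqrt k}(N+|y|)\pi_c(y).$$
Since $V(z)\ge k/\mu_K$ and $\pi_c$ has a finite mean, the result follows. ∎

### 4.2. Entering a class

Fix $R>N$. Let $\sigma$ be the first time in a busy period at which $X_K\ge R$ and $Y$ is one of the states $o_c$. Set $\sigma=\infty$ if there is no such time. In the steady state, let $B_c$ be the event that the current busy period has passed $\sigma$, with $Y(\sigma)=o_c$. These events are disjoint. Define
$$p_c(R)=\Lambda^0E_0[V(\sigma);\ \sigma<\tau_0,\ Y(\sigma)=o_c].$$

**Proposition 3.** *As $\varepsilon\downarrow0$, $\mathbb P(\bigcup_cB_c)\to1$. Moreover, $\sum_cp_c(R)=1$.*

**Proof.** Take a sequence along which (4) is the limit, and run the stationary process on a fixed interval $[0,t]$. With probability tending to one, $X_K\ge R$ throughout, so that $Y$ follows the vacation model. If $Y$ then visits some $o_c$, the event $\bigcup_cB_c$ holds at time $t$. The limiting probability of such a visit tends to one as $t\to\infty$. This proves the first assertion.

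Put $T=\sigma\wedge\tau_0$. The complement of $\bigcup_cB_c$ has probability $\varepsilon+\Lambda\varepsilon E_\varepsilon T$, so
$$\varepsilon E_\varepsilon T\to0. \tag{6}$$

Since $\Lambda^0E_0V(0)=1$, it remains to show that $d=E_0V(0)-E_0V(T)$ is zero. Under $P_0$, the process $V(t\wedge T)$ is a nonnegative martingale. Thus $d\ge0$, and $E_0[V(t);T>t]\ge d$ for every $t$. Its jumps and jump rates are bounded, so Lemma 1 gives
$$E_0V(t\wedge T)^2\le C+CE_0[t\wedge T]\le C\sqrt t\qquad(t\ge1).$$

Suppose that $d>0$, and take $t=\varepsilon^{-2}$. By the Cauchy–Schwarz inequality,
$$P_0\{T>t\}\ge d^2\varepsilon/C.$$
Let $A(t)$ count the type $K$ arrivals in $(0,t]$. Chebyshev's inequality for the compensated Poisson process stopped at $T$ gives
$$P_0\{T>t,\ A(t)>\lambda_K^0t+u/\varepsilon\}\le\frac{\varepsilon^2\lambda_K^0E_0[t\wedge T]}{u^2}\le\frac{C\varepsilon}{u^2}.$$
For a large fixed $u$, the event $\{T>t,\ A(t)\le\lambda_K^0t+u/\varepsilon\}$ therefore has $P_0$-probability at least $\varepsilon/C$.

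On this event, for small $\varepsilon$, the density of $P_\varepsilon$ with respect to $P_0$ up to time $t$ is at least
$$\tfrac12\big(1-\varepsilon\mu_K/\lambda_K^0\big)^{A(t)}e^{\varepsilon\mu_Kt}\ge\tfrac12e^{-C(1+u)}.$$
The factor $\frac12$ allows for the type of the first customer. Hence $P_\varepsilon\{T>\varepsilon^{-2}\}\ge\varepsilon/C$, which contradicts (6). ∎

### 4.3. Main result

**Theorem 1.** *Consider a threshold policy as defined in Section 2, and assume (5). Then the vacation model has a stationary distribution $\pi$ such that, for all $y$ and all $\zeta\ge0$,*
$$\lim_{\varepsilon\downarrow0}\mathbb P\{Y=y,\ \varepsilon X_K\le\zeta\}=\pi(y)\big(1-e^{-\eta\zeta}\big).$$

**Proof.** Fix $R>N$ and let $s=\theta\varepsilon\mu_K$. Regeneration and (2) give
$$\mathbb E[F_s(X);B_c]=\frac{\varepsilon s}{\psi(s)}\,\Lambda E_\varepsilon\Big[\frac{1-F_s(X(\sigma))}s;\ \sigma<\tau_0,\ Y(\sigma)=o_c\Big].$$
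The last expectation is a sum over finite sequences of transitions. The probability of each sequence is continuous at $\varepsilon=0$, and $(1-F_s)/s\to V$. By Fatou's lemma and (3),
$$\liminf_{\varepsilon\downarrow0}\mathbb E[F_s(X);B_c]\ge p_c(R)\frac\eta{\eta+\theta}.$$
By Proposition 3, the right sides add up to $\eta/(\eta+\theta)=\lim\mathbb EF_s(X)$. The $B_c$ are disjoint, so each of these lower bounds is in fact the limit.

After time $\sigma$, the process $Y$ stays in its class at least until $X_K=N$. Proposition 2 and the formula $E_z\tau_0=V(z)/\varepsilon$ therefore yield
$$\mathbb P(B_c\cap\{Y\notin\mathcal C_c\})\le\delta_R\mathbb P(B_c).$$
Together with Proposition 3, this shows that the symmetric difference of $B_c$ and $\{Y\in\mathcal C_c\}$ has probability at most $\delta_R+o(1)$. Every limit point (4) thus satisfies
$$\Big|\int e^{-\theta\zeta}\nu_c(d\zeta)-p_c(R)\frac\eta{\eta+\theta}\Big|\le\delta_R.$$

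Let $R\to\infty$. The numbers $p_c(R)$ depend neither on $\theta$ nor on the limit point. They must converge to some $p_c$, and $\nu_c=p_c\nu$ for every limit point. The theorem follows with $\pi=\sum_cp_c\pi_c$. ∎

**Remark 1.** In the model of [6], the quantity $X_1/\mu_1+X_2/\mu_2$ has drift $-(1-\rho_1-\rho_2)$ whenever $X_1>0$ or $X_2\ge N$. Using its square as a Lyapunov function gives (5). The main theorem of [6] is therefore a special case, obtained here without assuming an expansion in $\varepsilon$.

## 5. A threshold policy with no heavy-traffic limit

### 5.1. Preliminary

Take $K=3$ and
$$\mu_1=\mu_2=\mu_3=1,\qquad\lambda_1=\lambda_2=\tfrac13,\qquad\lambda_3=\tfrac13-\varepsilon.$$
Then $\eta=1$, and $W=X_1+X_2+X_3$ is an $M/M/1$ queue. Fix $N\ge2$ and $0<q<1/2$, and put $\kappa=\log_2(1/q)>1$.

The server keeps a *priority index* $b\in\{1,2\}$. It repeats the following cycle, which starts with $Q_1$ and $Q_2$ empty.

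1. **Vacation.** Serve $Q_3$ until $X_2$ reaches $N$.
2. **Rounds.** In round $k=0,1,\dots$, the *active* queue is $Q_2$ if $k$ is even and $Q_1$ if $k$ is odd. Serve one customer of $Q_3$, then one of the active queue, and repeat until the active queue is empty. Then start the next round with probability $q$, and otherwise go to stage 3.
3. **Clearing.** Serve $Q_1$ and $Q_2$, with preemptive priority for $Q_b$, until both are empty.

**Boundary rule.** If $Q_3$ empties during stage 1 or 2, the server goes directly to stage 3. If this happens during a round, $b$ is first set to the index of the active queue.

When the whole system empties, $b$ is reset to 1, and the next arrival starts stage 3. A round or stage whose stopping condition already holds has length zero.

The mode consists of the stage, the parity of the round, the queue in service and $b$. This is a threshold policy in the sense of Section 2, completed arbitrarily on states that are never reached.

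Let $o_b$ be the value of $Y$ in stage 1 with $X_1=X_2=0$ and index $b$. A *launch* is an arrival of type 1 or 2 that finds $Y\in\{o_1,o_2\}$.

From a launch we define the *free evolution*. In it the boundary rule is ignored, $X_3$ may become negative, and the rounds continue forever. The coin tosses are independent of this evolution and determine the index $L$ of the last permitted round. Since $P\{L\ge k\}=q^k$,
$$P\{2^L\ge v\}\le v^{-\kappa}\qquad(v>0). \tag{7}$$
The actual system follows the free evolution until $Q_3$ empties or round $L$ ends.

During a round, let $X_{\rm act}$ be the length of the active queue and $X_{\rm pas}=|Y|-X_{\rm act}$. Let $\xi=1$ if the active queue is being served, and $\xi=0$ otherwise. Define
$$U=2X_{\rm act}+X_{\rm pas}-\xi,\qquad m_k=3N2^k.$$
Then
$$|Y|\le U\le2|Y|,\qquad\text{and } U=|Y|\text{ at the end of a round.} \tag{8}$$

**Lemma 2.** *In the free evolution, the remaining length of a round has conditional mean at most $3U$. The process equal to $2^{-k}U$ in round $k$ is a martingale with mean $3N$. Its largest deviation $S$ from $3N$ satisfies $ES^2\le200N$. In particular,*
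$$|U-m_k|\le2^kS\quad\text{throughout round }k. \tag{9}$$

**Proof.** The process $2X_{\rm act}-\xi$ jumps by $+2$ at rate $1/3$ and by $-1$ at rate 1. The round ends when it hits zero. The mean time needed is $3(2X_{\rm act}-\xi)\le3U$.

Within a round, $U$ jumps by $+2$, $+1$ and $-1$ at rates $1/3$, $1/3$ and $1$. It has no drift, and its variance rate is $8/3$. Between rounds, $U$ exactly doubles. This proves the martingale property.

At the start of round 0, $U=2N+X_1$. Here $X_1$ counts the type 1 arrivals before the $N$th type 2 arrival, so it has mean $N$ and variance $2N$. Thus the martingale has mean $3N$, and round $k$ has mean length at most $3m_k$. The variance of the martingale is at most
$$2N+\sum_{k\ge0}4^{-k}\cdot\tfrac83\cdot3m_k=50N.$$
Doob's inequality completes the proof. ∎

### 5.2. Tail bounds for the stable queues

**Proposition 4.** *If $q<1/4$, then (5) holds. If $1/4\le q<1/2$, then*
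$$\sup_\varepsilon\mathbb P\{X_1+X_2\ge x\}\le C_{q,N}\,x^{1-\kappa}\qquad(x\ge1). \tag{10}$$
*In both cases, a cycle of the vacation model has mean length at most $C_qN$.*

**Proof.** We first bound the remaining length of a cycle.

- From a state in a round, Lemma 2 bounds the mean remaining length of stage 2 by $\sum_{j\ge0}3(2q)^jU=3U/(1-2q)$.
- From a state in stage 1, the free vacation lasts at most $3N$ on average. Round 0 then starts with $EU\le3N+|Y|$.
- In stage 3, $|Y|$ increases at rate $2/3$ and decreases at rate 1. The mean length of this stage is three times the initial value of $|Y|$.

The boundary rule only shortens stages 1 and 2, and during these stages customers of types 1 and 2 arrive at total rate $2/3$. Hence, from any nonempty state, the mean remaining cycle length is at most
$$C_q(N+|Y|). \tag{11}$$
The same argument applies to the vacation model and proves the last assertion.

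Let $H$ be the maximum of $|Y|$ in a cycle. By (8) and (9), $|Y|\le2^L(3N+S)$ up to the start of stage 3. During stage 3, the probability that $|Y|$ rises by $j$ or more is at most $(2/3)^j$. Whatever the initial state of the cycle,
$$P\{H\ge x\}\le r(x):=P\{2^L(3N+S)\ge x/2\}+(2/3)^{x/2}.$$

Each cycle contains an arrival or a departure, so cycles occur at rate at most 2. Applying (11) at the first time that $|Y|=x$, we obtain
$$\mathbb P\{|Y|\ge x\}\le2C_q(N+x)\,r(x),\qquad x=1,2,\dots$$
If $q<1/4$, then $E4^L<\infty$. By Lemma 2 and independence, the right side is then summable. If $\kappa\le2$, then (7) and Lemma 2 give $r(x)\le C_{q,N}x^{-\kappa}$, which yields (10). ∎

Thus $Y$ is tight for every $q<1/2$. In the vacation model $b$ never changes, and every value that $Y$ takes while $X_3>N$ leads to $o_1$ or $o_2$. By Proposition 1, all limit points have the form
$$\pi_1\otimes\nu_1+\pi_2\otimes\nu_2,\qquad\nu_1+\nu_2=\nu, \tag{12}$$
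where $\pi_b$ is the stationary distribution with index $b$.

**Proposition 5.** *The launch rate $\gamma=\frac23\pi_b(o_b)$ does not depend on $b$, and $\gamma\ge1/(C_qN)$. Moreover, $\pi_1\{X_1=0\}>\pi_2\{X_1=0\}$.*

**Proof.** Run the vacation model with $b=1$ and with $b=2$, using the same arrivals, service completion times and coins. The two copies agree in stages 1 and 2, and they have the same $X_1+X_2$ in stage 3. Their cycles therefore coincide. Each cycle has one launch, so Proposition 4 gives the first assertion.

In stage 3, $X_1$ is never larger with $b=1$ than with $b=2$. With positive probability, this stage starts at $(X_1,X_2)=(1,0)$ and its first two events are a type 2 arrival and a service completion. Then $X_1=0$ in the first copy and $X_1=1$ in the second, for a positive time. The strict inequality follows from the renewal reward theorem. ∎

### 5.3. Analysis of the priority index

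**Proposition 6.** *Let $1/4\le q<1/2$, $0<h<1/12$ and $N\ge100/h^2$. Let $\varepsilon\downarrow0$ along a sequence with limit (12). Suppose that $n=n(\varepsilon)$ has fixed parity and that $\varepsilon m_n\to u\in(0,\infty)$. Let $Q_j$, $j\in\{1,2\}$, be the queue that is not active in round $n$. Then*
$$\nu_j(I_u)\le C_{q,h}(1+u)N^{1-\kappa},\qquad I_u=\big((\tfrac12+3h)u,\ (1-3h)u\big),$$
*where $C_{q,h}$ depends only on $q$ and $h$.*

**Proof.** Write $m=m_n$. Choose a smooth function $\varphi$ with values in $[0,1]$ that equals 1 on $[\frac12+2h,1-2h]$ and vanishes outside $[\frac12+h,1-h]$. Put $f(w)=\varphi(w/m)$.

Let $J_{\rm out}$ and $J_{\rm in}$ be the stationary rates at which $b$ leaves and enters the value $j$. Each change is weighted by the value of $f(W)$ just after it. Stationarity of $f(W)\mathbf 1\{b=j\}$ gives
$$J_{\rm out}-J_{\rm in}=\mathbb E[Gf(W);\,b=j]\le C_h(1+\varepsilon m)m^{-2}. \tag{13}$$
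For the inequality, note that $Gf(0)=0$ and that, for $w\ge1$,
$$Gf(w)=f(w+1)-2f(w)+f(w-1)-\varepsilon\big(f(w+1)-f(w)\big).$$

*Upper bound for $J_{\rm in}$.* A change to $b=j$ with positive weight occurs when $Q_3$ empties in a round $k\le L$ with $k\ne n$. At that moment $|Y|=W\in[(\frac12+h)m,(1-h)m]$. By (8):

- if $k<n$, then $U-m_k\ge|Y|-m/2\ge hm$;
- if $k>n$, then $m_k-U\ge2m-2|Y|\ge2hm$.

In either case, (9) gives $2^LS\ge hm$. There is at most one such change per launch, and the launch rate tends to $\gamma$. Since $\kappa\le2$, (7) and Lemma 2 imply
$$J_{\rm in}\le(\gamma+o(1))\frac{ES^\kappa}{(hm)^\kappa}\le(\gamma+o(1))\frac{(200N)^{\kappa/2}}{(hm)^\kappa}. \tag{14}$$

*Lower bound for $J_{\rm out}$.* Consider a launch that finds $b=j$ and $W=w$, with $w/m\in(\frac12+3h,1-3h)$. By (12), such launches occur at rate at least $\gamma\nu_j(I_u)-o(1)$.

Let $T_n$ be the time from the launch to the end of round $n$ in the free evolution. By Lemma 2,
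$$ET_n\le3N+\sum_{k\le n}3m_k\le6m.$$
In the free evolution, $W(t)+\varepsilon t$ is a martingale with variance rate at most 2. By Doob's inequality,
$$E\sup_{t\le T_n}|W(t)-w|\le1+6\varepsilon m+\sqrt{48m}=o(m).$$
Also $P\{S\ge3Nh\}\le200/(9Nh^2)<1/4$. For small $\varepsilon$, the event
$$S<3Nh,\qquad\sup_{t\le T_n}|W(t)-w|<hm$$
therefore has probability at least $1/2$. Independently, $L\ge n$ with probability $q^n=(3N/m)^\kappa$.

Suppose that both events occur. Up to $T_n$, the free process $W$ stays in $((\frac12+2h)m,(1-2h)m)$. By (8) and (9), we have $|Y|\le(1+h)m/2<W$ before round $n$, and $|Y|>(1-h)m>W$ at the end of round $n$. Hence $X_3=W-|Y|$ first reaches zero during round $n$. At that moment, in the actual system, $b$ leaves $j$ and $f(W)=1$. Thus
$$J_{\rm out}\ge\tfrac12\big(\gamma\nu_j(I_u)-o(1)\big)(3N/m)^\kappa. \tag{15}$$

Insert (14) and (15) into (13), multiply by $m^\kappa\le m^2$, and pass to the limit. This gives
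$$\tfrac12(3N)^\kappa\gamma\,\nu_j(I_u)\le\gamma(200N)^{\kappa/2}h^{-\kappa}+C_h(1+u).$$
Finally, use $1/\gamma\le C_qN$ and $N^{-\kappa/2}\le N^{1-\kappa}$. ∎

### 5.4. Main results of the construction

For $w\ge1$, let $\chi(w)=2$ if $\lceil\log_2(w/3N)\rceil$ is even, and $\chi(w)=1$ otherwise. Put $\chi(0)=1$.

**Theorem 2.** *Consider the system of Section 5.1, with $q$ and $N$ fixed as $\varepsilon\downarrow0$. The pair $(X_1,X_2)$ is tight, and $\varepsilon X_3$ converges to the exponential law with mean one.*

1. *If $0<q<1/4$, the product-form limit of Theorem 1 holds.*
2. *If $1/4\le q<1/2$, the tail bound (10) holds. For every $\delta>0$ there is $N_1=N_1(q,\delta)$ such that, for each $N\ge N_1$:*

   *(a) $\limsup_{\varepsilon\downarrow0}\mathbb P\{b\ne\chi(X_3)\}\le\delta$;*

   *(b) $\mathbb P\{X_1=0\}$ has no limit;*

   *(c) under every limit point of the law of $(X_1,X_2,\varepsilon X_3)$, the first and third coordinates are dependent.*

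*In particular, the case $q=1/4$ shows that Theorem 1 becomes false if (5) is replaced by $\sup_\varepsilon\sup_{x\ge1}x\,\mathbb P\{|Y|\ge x\}<\infty$, or by boundedness of all moments of order $0<p<1$.*

**Proof.** Everything except (a)–(c) follows from Propositions 1 and 4 and Theorem 1. In proving (a)–(c) we may take $\delta$ as small as we wish.

Given a sequence $\varepsilon\downarrow0$, choose integers $k(\varepsilon)$ with $3N\varepsilon4^{k(\varepsilon)}\in[1,4)$. Pass to a subsequence along which these numbers tend to some $a\in[1,4]$ and (12) is the limit. For each $l\in\mathbb Z$, Proposition 6 applies with $n=2k(\varepsilon)+l$ and $u=a2^l$. Put
$$D_a=\bigcup_{l\text{ even}}(a2^{l-1},a2^l].$$

Choose $l_0$ and $h$, depending only on $\delta$, so that the intervals $I_{a2^l}$ with $|l|\le l_0$ have total $\nu$-measure at least $1-\delta/2$ for every $a\in[1,4]$. For $N\ge N_1(q,\delta)$, the bounds of Proposition 6 for these intervals add up to at most $\delta/2$. Hence
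$$\nu_1(D_a)+\nu_2(D_a^c)\le\delta. \tag{16}$$
The boundary of $D_a$ is $\nu$-null, so the left side is the limit of $\mathbb P\{b\ne\chi(X_3)\}$ along the subsequence. This proves (a).

Now consider the function
$$g(a)=\nu(D_a)=\sum_{k\in\mathbb Z}\big(e^{-a4^k/2}-e^{-a4^k}\big).$$
It is continuous on $[1,4]$ and takes values in $(0,1)$. To see that it is not constant, let $s=\mathrm i\pi/\log2$, so that $2^s=-1$ and $4^s=1$. Then
$$\int_1^4g(a)a^{s-1}\,da=\int_0^\infty\big(e^{-t/2}-e^{-t}\big)t^{s-1}\,dt=(2^s-1)\Gamma(s)\ne0,$$
whereas $\int_1^4a^{s-1}\,da=0$. The gamma identity used here extends from $\operatorname{Re}s>0$ to $\operatorname{Re}s>-1$ by analytic continuation. We may therefore assume that
$$\delta<\min\Big\{\min g,\ \ 1-\max g,\ \ \tfrac12(\max g-\min g)\Big\}. \tag{17}$$

Write $\ell_b=\pi_b\{X_1=0\}$, so that $\ell_1>\ell_2$ by Proposition 5. The limit of the measure $\mathbb P\{X_1=0,\ \varepsilon X_3\in\cdot\,\}$ is
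$$\ell_1\nu-(\ell_1-\ell_2)\nu_2. \tag{18}$$
By (16), the total mass of $\nu_2$ is within $\delta$ of $g(a)$. Every $a\in[1,4)$ arises from the sequence $\varepsilon=a4^{-k}/(3N)$, and $g(4)=g(1)$. Choose $a$ to be first a maximizer and then a minimizer of $g$. By (17) and (18), we obtain two different limit points of $\mathbb P\{X_1=0\}$. This proves (b).

Finally, if the first and third coordinates were independent under a limit point, (18) would force $\nu_2=p\nu$ for some $p\in[0,1]$. Then (16) would give
$$(1-p)g(a)+p(1-g(a))\le\delta,$$
which contradicts (17). This proves (c). ∎

**Remark 2.** Informally, the mechanism is as follows. The scaled length of $Q_3$ changes on the time scale $\varepsilon^{-2}$. Cycles large enough to empty $Q_3$ occur at a rate of order $N^{\kappa-1}\varepsilon^\kappa$, and each lasts a time of order $1/\varepsilon$. For $\kappa>1$ they occupy a vanishing fraction of time, so $Q_1$ and $Q_2$ stay tight. For $\kappa\le2$ and large $N$, they still occur many times before $\varepsilon X_3$ moves appreciably. Each one compares $X_3$ with the sequence $3N2^k$ and stores the outcome in $b$.

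**Remark 3.** By Proposition 1, any counterexample with tight stable queues needs at least two positive recurrent classes in its vacation model. Ours uses two. Part 1 of Theorem 2 shows that having two classes does not by itself cause the failure.

## 6. Conclusions

For the threshold policies of Section 2, the first moment of the stable queues is the sharp moment condition for the product form of [6]. A bounded mean gives R1–R3 for any number of queues. A uniform tail bound $C/x$ guarantees R2, but it guarantees neither a limit for the stable queues nor asymptotic independence.

In the example, $\mathbb P\{X_3\le1\}\to0$, yet the transitions that empty $Q_3$ determine the joint distribution at leading order. Vanishing probability is therefore not, by itself, a sufficient reason to discard the boundary equations in a perturbation argument.

Our proofs use work conservation through (1). We have not determined the corresponding moment condition for systems with switch-over times.
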